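# How Much Does a Layer Buy? The Depth–Size Trade-off of Multi-Layered Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layered optimal transport (MLOT) sends mass through intermediate layers whose distributions are free. Without regularization it equals two-layer transport for the shortest-path cost, but it may need far fewer arcs. We ask how many arcs a $K$-layer MLOT needs to reproduce the squared Wasserstein distance between all histograms on a grid of $N$ points. For signals the answer is $\Theta(N^{1+1/\lfloor K/2\rfloor})$. For images it is $\Theta(N^{1+2/(K+1)})$ when $K=3$ or $K\ge5$, and a fourth layer gives no gain over three. Thus the known three-layer formulation with $O(N^{3/2})$ arcs is optimal up to four layers and is beaten at five. In every higher dimension we determine the trade-off up to an additive constant in the depth. The upper bounds come from a min-plus analogue of the fast Fourier transform. The lower bounds come from packing arguments for monotone sets.

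## 1 Introduction

Optimal transport (OT) is a standard way to compare images and other histograms. On $N$ bins its bipartite formulation has $N^2$ variables, which limits the resolution it can handle.

The MLOT framework of [1] replaces the bipartite graph by a chain of $K$ layers. Its authors give Sinkhorn-type algorithms and apply them to retrieval, graph matching and image interpolation. One sweep of these algorithms takes time proportional to the number of arcs. In [1] the layers are given in advance and are densely connected, so each added layer makes the problem larger.

We treat the layers as something to design. Fix the problem to be solved, quadratic OT on a grid, and allow any intermediate nodes and any costs. *What is the smallest $K$-layer MLOT that solves it exactly?* The smallest construction we know of in the literature moves one coordinate at a time [2]. It uses $dN^{1+1/d}$ arcs in dimension $d$ and has no use for more than $d+1$ layers. **Our contributions are:**

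1) We construct exact networks whose size exponent tends to 1 as the depth grows. They factor the matrix $(x-y)^2$ itself, where there are no coordinates left to separate.

2) We prove matching lower bounds for signals and images at every fixed depth. They hold for arbitrary real costs and arbitrary layer widths.

3) In every fixed dimension, we show that the optimal exponent is $1+2/K+O(1/K^2)$. Classical path counting gives only $1+1/(K-1)$ as a lower bound.

## 2 Preliminaries and Related Work

**Multi-Layered Optimal Transport.** Given distributions $\mathbf a_1,\mathbf a_K$ and cost matrices $\mathbf C_k$ between consecutive layers, MLOT [1] is the linear program

$$\min_{\mathbf P_k\ge0,\ \mathbf a_2,\dots,\mathbf a_{K-1}}\ \sum_{k=1}^{K-1}\langle \mathbf C_k,\mathbf P_k\rangle\quad\text{s.t.}\quad \mathbf P_k\mathbf 1=\mathbf a_k,\quad \mathbf P_k^\top\mathbf 1=\mathbf a_{k+1}.\tag{1}$$

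We allow entries $+\infty$, which forbid transport. The finite entries are the *arcs*, and their number is the *size*. The arcs between two consecutive layers form a *stage*.

**Flow Formulations on Grids.** Ling and Okada [9] give a small flow network for the $\ell_1$ cost. Auricchio et al. [2] give the $(d+1)$-layer network for separable costs, including the squared Euclidean cost. Their network also underlies the recent exact grid solver of Jacobs and Phillips [8]. These works give particular networks, whereas we optimize over all networks of a given depth.

**Min-Plus Products.** Min-plus multiplication by $(x-y)^2$ takes linear time [7]. That algorithm branches on its input, so it does not give a fixed network. Chang and Ophelders [5] realize Monge matrices by planar graphs of quadratic size. Carstensen [3] and Mulmuley and Shah [11] construct small layered graphs with very many parametric shortest paths, the closest precedent we know for compressing a convex function by depth. The digit-by-digit layout of our network follows the fast Fourier transform [6].

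**Bounded-Depth Networks.** Lower bounds of order $N\log N$, and $N^{1+1/(K-1)}$ for $K$ layers, are classical for shifting and rearrangeable networks [12, 13]. The same counting applies here but is usually not tight. To improve it we use Minty's parametrization of a monotone set by $x+y$ [10].

## 3 The Depth–Size Trade-off

### 3.1 Exact networks and their optimal size

**Formulation.** Let $[n]=\{0,\dots,n-1\}$, with $n\ge3$, and let $N=n^d$. A network whose first and last layers are $[n]^d$ is *exact* if (1) equals $W_2^2(\mathbf a_1,\mathbf a_K)$ for all distributions $\mathbf a_1,\mathbf a_K$. Equivalently,

$$\operatorname{dist}(x,y)=|x-y|^2\quad\text{for every source }x\text{ and target }y.\tag{2}$$

Dirac marginals show that (2) is necessary. It is sufficient because flows decompose into paths and couplings can be routed along shortest paths.

Negative costs can be removed. Delete unreachable nodes, let $\pi(v)$ be the least cost from any source to $v$, and add $\pi(u)-\pi(v)$ to each arc $(u,v)$. The new costs are nonnegative, and (2) persists because $\pi=0$ on sources and targets.

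Let $\mathsf E_d(K)$ be the least size of an exact network with $K$ layers, counting both end layers. Unless stated otherwise, constants in $O,\Theta,\lesssim$ depend only on $d$ and $K$.

**Proposition 1** (Signals and images)**.** *For every $K\ge2$,*

$$\mathsf E_1(K)=\Theta\big(N^{1+1/\lfloor K/2\rfloor}\big),\qquad 
\mathsf E_2(K)=\begin{cases}N^2,&K=2,\\ \Theta(N^{3/2}),&K=3,4,\\ \Theta\big(N^{1+2/(K+1)}\big),&K\ge5.\end{cases}$$

The upper bounds are proved in Appendix B and the lower bounds in Appendices C and D.

**Proposition 2** (All dimensions)**.** *For $d\ge2$ there is a constant $c_d$, depending only on $d$, such that for all $K\ge2d+1$,*

$$N^{1+2/(K+c_d)}\ \lesssim\ \mathsf E_d(K)\ \lesssim\ N^{1+2/(K+d-1)}.$$

*For every $d\ge1$, some exact network has $O_d(\log N)$ layers and $O_d(N\log^4N)$ arcs. Every exact network, of any depth, has at least $2^{-d}N\ln N$ arcs.*

The proof is in Appendices B, C and E.

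### 3.2 The folded network

Take $d=1$. Since $(x-y)^2=2x^2+2y^2-(x+y)^2$, it suffices to build a network whose largest total *gain* from $x$ to $y$ is $t^2$, where $t=x+y$.

The idea is to guess an approximation $z$ of $t$ and remember $t$ only modulo some $s$. Let $t'$ be the representative nearest to $z$. Then

$$t'^2+2z(t-t')=t^2-\big[(t-z)^2-(t'-z)^2\big]\le t^2,$$

with equality when $t'=t$. A wrong guess therefore cannot increase the gain. The term $2z(t-t')$ splits between the two ends of the path, and $t'^2$ is a smaller instance of the problem.

**Construction.** Fix integers $b\ge2$ and $m,w\ge1$ with $wb^{m-1}\le n\le wb^m$. For $1\le j\le m$ put

$$\ell=m+1,\qquad w_j=wb^{m-j},\qquad h_j=4\ell w_j,\qquad s_j=\ell h_j .$$

The network has $\ell$ branches, which share only sources and targets. In branch $c\in[\ell]$ define

$$Z_j=w_j\mathbb Z\cap[0,2n),\qquad I_j=ch_j+[s_j-h_j],\qquad J_j(z)=z+[w_j]-I_j,$$

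where sums and differences of sets are elementwise.

A *left node* of level $j$ is a pair $(z_j,\xi_j)\in Z_j\times I_j$. A *right node* is a pair $(z_j,\eta_j)$ with $z_j\in Z_j$ and $\eta_j\in J_j(z_j)$. The layers are, in order, the sources $\xi_0=x$, left levels $1,\dots,m$, right levels $m,\dots,1$, and the targets $\eta_0=y$. The arcs are:

| Stage | Arc | Condition | Gain |
|---|---|---|---|
| Fold $j$ | $(z_{j-1},\xi_{j-1})\to(z_j,\xi_j)$ | $\xi_j\equiv\xi_{j-1}\pmod{s_j}$ | $2z_j(\xi_{j-1}-\xi_j)$ |
| Center | $(z_m,\xi_m)\to(z_m,\eta_m)$ | $\xi_m+\eta_m-z_m\in[w_m]$ | $(\xi_m+\eta_m)^2$ |
| Unfold $j$ | $(z_j,\eta_j)\to(z_{j-1},\eta_{j-1})$ | $\eta_j\equiv\eta_{j-1}\pmod{s_j}$ | $2z_j(\eta_{j-1}-\eta_j)$ |

For $j\ge2$, folds and unfolds also require $z_j-z_{j-1}\in[w_{j-1}]$. There is no label $z_0$. The cost of an arc is minus its gain, plus $2x^2$ if it leaves a source $x$ and plus $2y^2$ if it enters a target $y$.

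**Proposition 3** (Exactness)**.** *The folded network is exact. Each layer has at most $12\ell^3n$ nodes. Out-degrees are at most $3\ell b$ in the first stage, $w$ in the central stage, and $b$ in all other stages.*

The proof is in Appendix A. Each digit of $x+y$ is handled twice, once when folding and once when unfolding, except for those handled at the center. This explains the factor 2 in the exponents.

### 3.3 What a single node can serve

The lower bounds show that this double handling is unavoidable. For them we relabel each target $y$ as $(n-1)\mathbf 1-y$. The distance then becomes $2\langle x,y\rangle$ plus a function of $x$ and a function of $y$.

Call $(x,y)$ *tight* at a node $v$ if some shortest path from $x$ to $y$ visits $v$. Let $\Gamma_v$ be the set of tight pairs, with fibers

$$A_v(y)=\{x:(x,y)\in\Gamma_v\},\qquad B_v(x)=\{y:(x,y)\in\Gamma_v\}.$$

**Proposition 4** (Tight pairs are monotone)**.** *In an exact network, any $(x,y),(x',y')\in\Gamma_v$ satisfy $\langle x-x',y-y'\rangle\ge0$. If equality holds, then $(x,y')$ and $(x',y)$ are also in $\Gamma_v$. Moreover $|\Gamma_v|\le2^dN$, and for $(x,y)\in\Gamma_v$,*

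$$\langle x'-x,\ y'-y\rangle\le0\qquad\text{for all }x'\in A_v(y),\ y'\in B_v(x).\tag{3}$$

The proof is in Appendix C. Along a shortest path, $A$ grows from one point to the whole grid while $B$ shrinks from the whole grid to one point. Informally, our proofs show that a stage must divide its degree between these two tasks, except where the dimension of a fiber changes.

## 4 Comparison with Earlier Formulations

Table 1 lists the exponent of $N$ in the size. The bold rows are optimal by Proposition 1.

**Table 1: Size exponents for $K$ layers.**

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Path-counting lower bound | 2 | 3/2 | 4/3 | 5/4 | 6/5 | 7/6 | 8/7 |
| Signals, bipartite graph | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| **Signals, optimal** | **2** | **2** | **3/2** | **3/2** | **4/3** | **4/3** | **5/4** |
| Images, bipartite graph or [2] | 2 | 3/2 | 3/2 | 3/2 | 3/2 | 3/2 | 3/2 |
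| **Images, optimal** | **2** | **3/2** | **3/2** | **4/3** | **9/7** | **5/4** | **11/9** |

For signals, only every second layer helps. For images, every layer from the fifth onward helps, because one stage can fold one coordinate while unfolding the other.

Exact networks can also be chained. Suppose the interpolation scheme of [1] is run without regularization and with squared pixel distances. Replacing each dense stage by a five-layer exact network reduces its size from $N^2$ to $O(N^{4/3})$. The set of optimal sequences of interpolating images is unchanged.

## 5 Conclusion and Limitations

We have determined, up to constant factors, the smallest MLOT of each depth that computes quadratic transport between signals or between images. For $d\ge3$ we conjecture that the upper exponent in Proposition 2 is exact, but we prove this only up to the shift $c_d$. At unbounded depth a factor $\log^3N$ separates our bounds.

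The results concern layered networks and the unregularized value, not general linear programs. Our constants are large, and we report no experiments.

## A Proof of Exactness of the Folded Network

**No path gains more than $(x+y)^2$.** The label $z_{j-1}$ is $z_j$ rounded down to a multiple of $w_{j-1}$. Hence a path uses the same labels $z_j$ on both sides.

Put $t_j=\xi_j+\eta_j$, so that $t_0=x+y$. By construction, for $j\ge1$,

$$t_{j-1}\equiv t_j\pmod{s_j},\qquad |t_j-z_j|\le s_j-h_j+w_j.\tag{4}$$

The total gain is $G=t_m^2+\sum_j2z_j(t_{j-1}-t_j)$, so

$$t_0^2-G=\sum_{j=1}^m\big[(t_{j-1}-z_j)^2-(t_j-z_j)^2\big].$$

This vanishes if all $t_j$ are equal. Otherwise let $j$ be the first index with $t_{j-1}\ne t_j$, and set $z_{m+1}=t_m$. Regrouping gives

$$t_0^2-G=(t_{j-1}-z_j)^2+\sum_{i=j}^m\big[(t_i-z_{i+1})^2-(t_i-z_i)^2\big].$$

By (4), $|t_{j-1}-z_j|\ge h_j-w_j=(4\ell-1)w_j$. Since $0\le z_{i+1}-z_i<w_i$ and $|t_i-z_i|\le s_i$, each bracket is at least $-2s_iw_i=-8\ell^2w_i^2$. Using $b\ge2$ and $\ell\ge2$,

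$$t_0^2-G\ \ge\ \Big((4\ell-1)^2-\tfrac{32}{3}\ell^2\Big)w_j^2\ >\ 0.$$

**Some path attains $(x+y)^2$.** At level $j$, the sets of residues modulo $s_j$ missed by $I_j$ in the different branches are disjoint. So each level rules out at most one branch for $x$. There are $m$ levels and $m+1$ branches. Hence some branch has, for every $j$, an element $\xi_j\in I_j$ with $\xi_j\equiv x\pmod{s_j}$.

Let $z_j$ be $x+y$ rounded down to a multiple of $w_j$, and put $\eta_j=x+y-\xi_j\in J_j(z_j)$. As $s_j$ divides $s_{j-1}$ for $j\ge2$, these labels form a path. All its $t_j$ equal $x+y$. This proves (2).

**Size.** Since $w_j\le n$, we have $|Z_j|\le3n/w_j$. The intervals $I_j$ and $J_j(z)$ have at most $s_j$ elements. So a layer has at most $\ell\cdot(3n/w_j)\cdot s_j=12\ell^3n$ nodes.

A fold is determined by its tail, its branch and $z_j$. This gives out-degree at most $\ell|Z_1|\le3\ell b$ for $j=1$, and at most $b$ otherwise. A node has at most $w$ outgoing central arcs. An unfold picks a member of one residue class modulo $s_j$ in an interval of at most $bs_j$ integers, so it has at most $b$ choices. ∎

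## B Proof of the Upper Bounds

**Products.** Interleave $d$ copies of the stage sequence of the folded network, preserving the order within each copy. Form a network on $d$-tuples of nodes in which each stage moves only the corresponding coordinate. Its paths are exactly the $d$-tuples of paths, and their costs add. It is therefore exact on $[n]^d$.

**Fixed depth.** Put $m=K-1-d$. We claim that

$$\mathsf E_d(K)\lesssim N^{1+2/(K+d-1)}\qquad\text{if } m\ge0\text{ is even, or if }m\ge d\ge2.\tag{5}$$

For $m=0$, change one coordinate per stage as in [2], using $dN^{1+1/d}$ arcs.

For $m\ge1$, take $b=\lceil n^{1/(m+2d)}\rceil$ and $w=b^{2d}$. Exactness survives restriction to a subgrid. Enlarging $n$ by a constant factor, we may thus assume $n=wb^m$, so that $w=N^{2/(K+d-1)}$.

Every layer of a product network has $O(N)$ nodes. Replacing $2d$ consecutive non-central stages by their min-plus product gives one stage of out-degree $O(b^{2d})=O(w)$. It remains to arrange the $2dm$ non-central stages in $m$ such blocks. Together with the $d$ centers, these give $K-1$ stages of $O(Nw)$ arcs each.

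If $m$ is even, put all folds first, then all centers, then all unfolds. If $m$ is odd and $m\ge d\ge2$, use this order:

1. all folds except the last $d$ folds of coordinate $d$;
2. the centers of coordinates $1,\dots,d-1$;
3. the remaining $d$ folds and the first $d$ unfolds of coordinate 1;
4. the center of coordinate $d$;
5. the remaining unfolds.

Items 1 and 5 have $d(m-1)$ stages each, a multiple of $2d$, and item 3 has $2d$. This proves (5).

An identity stage adds only $N$ arcs. This covers the remaining cases of Proposition 1: odd $K$ for $d=1$, and $K=4$ for $d=2$. For $K=2$, exactly $N^2$ arcs are needed.

**Logarithmic depth.** Take $b=w=2$ and $m=\lceil\log_2n\rceil-1$. By Proposition 3 the folded network has $O(n\log^4n)$ arcs, with an absolute constant. Finishing each coordinate before starting the next multiplies this by $dn^{d-1}$. ∎

## C Counting Routes and the Lower Bound for Signals

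**Proof of Proposition 4.** Exchanging the tails of two shortest paths at $v$ gives

$$\operatorname{dist}(x,y')+\operatorname{dist}(x',y)\le\operatorname{dist}(x,y)+\operatorname{dist}(x',y').$$

This says $\langle x-x',y-y'\rangle\ge0$. If equality holds, both exchanged paths are shortest. Applying the inequality to the pairs $(x',y)$ and $(x,y')$ gives (3). Finally,

$$|(x+y)-(x'+y')|^2\ge|x-x'|^2+|y-y'|^2.\tag{6}$$

So $(x,y)\mapsto x+y$ maps $\Gamma_v$ injectively into $[2n]^d$. ∎

**Routes.** From now on fix an exact network of size $E$. For each pair $\omega=(x,y)$ choose one shortest path $v_1,\dots,v_K$, called its *route*. Write $A_k=A_{v_k}(y)$ and $B_k=B_{v_k}(x)$. Then

$$\{x\}=A_1\subseteq\dots\subseteq A_K=[n]^d,\qquad [n]^d=B_1\supseteq\dots\supseteq B_K=\{y\}.\tag{7}$$

Indeed, a shortest path to $y$ that visits $v_k$ may be continued along the route, and it then visits $v_{k+1}$. The argument for $B_k$ is symmetric.

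Call an arc *heavy* if at least $N^2/(4E)$ routes use it. Let $\Omega$ be the set of pairs whose routes use only heavy arcs, so that $|\Omega|\ge\frac34N^2$. By Proposition 4, the number of heavy arcs leaving any node, and the number entering it, are each at most

$$\Delta:=2^{d+2}E/N.$$

Note that $\Delta\ge2$, since $E\ge N$. As $\omega$ ranges over $\Omega$, the numbers of distinct values therefore satisfy

$$\#(x,v_k)\le N\Delta^{k-1},\qquad \#(v_k,y)\le N\Delta^{K-k},\qquad \#(v_i,\dots,v_j)\le N\Delta^{j-i}\quad(i<j).\tag{8}$$

To bound $E$ from below it suffices to bound $\Delta$.

**Signals.** Let $d=1$. By (3), each pair has $x=\max A_k$ or $y=\max B_k$. It is thus determined by $(v_k,y)$ or by $(x,v_k)$. Hence

$$\tfrac34N^2\le N\Delta^{K-k}+N\Delta^{k-1}.$$

Taking $k=\lfloor K/2\rfloor+1$ gives $\Delta\gtrsim N^{1/\lfloor K/2\rfloor}$. ∎

**Unbounded depth.** Let $V_1,\dots,V_K$ be the route of a uniformly random pair, and let stage $k$ have $E_k$ arcs. By Proposition 4, the Shannon entropy satisfies $H(V_k)\ge\ln(N/2^d)$. Also $H(V_k,V_{k+1})\le\ln E_k$. Therefore

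$$\ln N=H(V_K\mid V_1)\le\sum_kH(V_{k+1}\mid V_k)\le\sum_k\ln\frac{2^dE_k}{N}\le\frac{2^dE}{N}.\qquad∎$$

## D Proof of the Lower Bound for Images

Let $d=2$. Use orthonormal coordinates whose axes have irrational slope. Order sources by their first coordinate and targets by their second. Both orders are strict on the grid. An element of a set is *extreme* if it is the first or the last.

**Step 1: non-extreme pairs have perpendicular fibers.** Suppose $x$ is not extreme in $A_k$ and $y$ is not extreme in $B_k$. Up to positive multiples, the nonzero vectors of $A_k-x$ have the form $(1,\alpha_+)$ or $(-1,\alpha_-)$. Those of $B_k-y$ have the form $(\beta_+,1)$ or $(\beta_-,-1)$. All four forms occur.

Choose any one vector of each form. The four inner products between the two sets sum to zero, and each is nonpositive by (3). So all four vanish. Thus $A_k$ and $B_k$ lie on perpendicular lines.

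**Step 2: selecting pairs.** For each $k$, group $\Omega$ by $(x,v_k)$. In each group, mark the pairs with the first and last $\lfloor N/(16K\Delta^{k-1})\rfloor$ targets. Likewise group $\Omega$ by $(v_k,y)$, and mark the pairs with the first and last $\lfloor N/(16K\Delta^{K-k})\rfloor$ sources. By (8), at most $N^2/4$ pairs are marked in total.

For an unmarked pair, let $i$ be the last index at which $x$ is extreme in $A_i$. Let $j$ be the first index at which $y$ is extreme in $B_j$. Some set $\Omega'\subseteq\Omega$ of at least $N^2/(8K^2)$ unmarked pairs agrees on $i$, on $j$, and on whether each of these two extremes is first or last.

A pair in $\Omega'$ is determined by $(v_i,y)$, and also by $(x,v_j)$. If $j\le i+1$, multiplying the corresponding bounds in (8) gives

$$\Delta^K\gtrsim N^2,\tag{9}$$

which is stronger than needed. So assume $j\ge i+2$.

Step 1 applies at $i+1$ and at $j-1$. Together with (7), it shows that $A_{j-1}$ and $B_{i+1}$ lie on perpendicular lines. Call their unit directions $\theta$ and $\nu$; these may depend on the pair. Put

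$$p=\frac{N}{32K\Delta^{K-j+1}},\qquad q=\frac{N}{32K\Delta^{i}}.$$

The pair is unmarked and non-extreme at these layers, and $\max(1,\lfloor r\rfloor)\ge r/2$ for all $r\ge0$. So $A_{j-1}$ extends a distance at least $p$ on both sides of $x$, and $B_{i+1}$ extends at least $q$ on both sides of $y$. In particular $p,q\le\sqrt2\,n$.

By (8), some $C\subseteq\Omega'$ with $|C|\gtrsim N/\Delta^{j-i}$ shares the whole subpath $v_i,\dots,v_j$.

**Step 3: disjoint rectangles.** To $\omega\in C$ assign the rectangle

$$R_\omega=x+y+[-p/5,\,p/5]\,\theta+[-q/5,\,q/5]\,\nu .$$

We show that these are disjoint. Take distinct $\omega,\omega'\in C$, and put $X=x-x'$, $Y=y-y'$ and $\gamma=\langle X,Y\rangle\ge0$.

Suppose $\gamma=0$. By Proposition 4, both $x$ and $x'$ lie in both $A_{v_i}(y)$ and $A_{v_i}(y')$. They are extremes of the same kind in their own fibers, so $x=x'$. The same argument at $v_j$ gives $y=y'$. This is a contradiction, so $\gamma>0$.

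Apply monotonicity at $v_{j-1}$ and $v_{i+1}$, comparing each pair with the two ends of the other pair's fibers. This gives

$$|\langle Y,\theta\rangle|,\ |\langle Y,\theta'\rangle|\le\gamma/p,\qquad |\langle X,\nu\rangle|,\ |\langle X,\nu'\rangle|\le\gamma/q.\tag{10}$$

Let $\sigma=|\det(\theta,\theta')|=|\langle\theta,\nu'\rangle|=|\langle\theta',\nu\rangle|$. Take the inner product of $Y$ with the identity

$$\det(\theta,\theta')\,X=\det(X,\theta')\,\theta-\det(X,\theta)\,\theta'.$$

Since $|\det(X,\theta)|=|\langle X,\nu\rangle|$, and similarly with primes, (10) gives $\sigma\gamma\le2\gamma^2/(pq)$. Hence $\sigma pq\le2\gamma$.

If the rectangles met, we would have $X+\alpha-\alpha'=-(Y+\beta-\beta')$. Here $\alpha,\alpha'$ are parallel to $\theta,\theta'$ and have length at most $p/5$, while $\beta,\beta'$ are parallel to $\nu,\nu'$ and have length at most $q/5$. Then

$$0\ \ge\ \langle X+\alpha-\alpha',\ Y+\beta-\beta'\rangle\ \ge\ \gamma-\frac45\gamma-\frac{2}{25}\sigma pq\ \ge\ \frac{\gamma}{25},$$

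a contradiction.

**Step 4: comparing areas.** The rectangles lie in a square of side $O(n)$, so $|C|\,pq\lesssim N$. The powers of $\Delta$ add up to $(j-i)+(K-j+1)+i=K+1$. Hence

$$\Delta^{K+1}\gtrsim N^2,$$

which is the claimed bound for $K=3$ and $K\ge5$.

For $K=4$ we need $\Delta\gtrsim n$. If $j\le i+1$, this is (9). Otherwise $i=1$ or $j=4$. Then one of $p,q$ equals $N/(128\Delta)$, and the bound $p,q\le\sqrt2\,n$ finishes the proof. ∎

## E Proof of the Lower Bound in Every Dimension

For $(x,y)\in\Gamma_v$ define

$$W_v(x)=\operatorname{span}\big(B_v(x)-y\big),\qquad p_v=\big|A_v(y)\cap(x+W_v(x)^\perp)\big|,\qquad q_v=|B_v(x)|.$$

The subspace does not depend on the choice of $y\in B_v(x)$. Along a route write $W_k,p_k,q_k$, and set $\Phi_k=p_k/q_k$. By (7), the subspaces $W_k$ decrease, $\Phi_1=1/N$, and $\Phi_K=N$. We will find a route along which $\Phi_k$ grows slowly.

Let $D=\lceil\Lambda\Delta\rceil$, where $\Lambda\ge1$ is a large constant chosen at the end. Implied constants do not depend on $\Lambda$, and exponents written $O_d(1)$ depend only on $d$. If we discard $O(N/D)$ pairs at each arc and at each node used by a route, we discard $O(N^2/\Lambda)$ pairs in all.

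**Step 1: few subspaces occur.** Let $\operatorname{ht}(W)$ be the covolume of $W\cap\mathbb Z^d$ in $W$, with $\operatorname{ht}(\{0\})=1$. Fix $v$. By linearity, monotonicity and (6) extend to the convex hulls of the fibers $B_v(x)$. So for distinct $x$, the sets $x+\operatorname{conv}B_v(x)$ have disjoint open $\frac12$-neighborhoods.

Let $r=\dim W_v(x)$, and triangulate $\operatorname{conv}B_v(x)$ using all points of $B_v(x)$ as vertices. There are at least $|B_v(x)|/(r+1)$ simplices, each of $r$-volume at least $\operatorname{ht}(W_v(x))/r!$. Summing the volumes of the neighborhoods gives

$$\sum_x|B_v(x)|\operatorname{ht}(W_v(x))\lesssim N.$$

Discard the $O(N/D)$ tight pairs with $\operatorname{ht}(W_v(x))>D$.

Let $\mathcal W$ be the family of rational subspaces of height at most $D$. By Minkowski's second theorem [4], the product of the successive minima of a lattice is at most a dimensional constant times its covolume. Here all minima are at least 1. So each $W\in\mathcal W$ is spanned by integer vectors of length $O_d(D)$, and $|\mathcal W|\le D^{O_d(1)}$. Put $M=D|\mathcal W|$.

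**Step 2: $p_v$ is close to $|A_v(y)|$.** Fix $v$, $y$ and $W\in\mathcal W$, and let

$$S=\{x\in A_v(y):W_v(x)=W\}.$$

If three points of $S$ are collinear, then (3), applied at the middle point, shows that their direction lies in $W^\perp$.

Suppose first that $S$ meets more than $M^d$ cosets of $W^\perp$. Then two points of $S$ in different cosets are congruent modulo $M$. The set $T$ of lattice points on the segment between them has more than $M$ elements. Each line parallel to this segment meets $S$ at most twice, so

$$\big|\mathbb Z^d\cap2\operatorname{conv}A_v(y)\big|\ \ge\ |S+T|\ \ge\ M|S|/2 .$$

As in Step 1, the sets $2y+2\operatorname{conv}A_v(y)$ are disjoint for distinct $y$. They lie in $[0,4n)^d$. Summing over $y$ and $W$, sets $S$ of this kind contain $O(N|\mathcal W|/M)=O(N/D)$ pairs. Discard these.

Suppose instead that $S$ meets at most $M^d$ cosets. Then at most $|A_v(y)|/M$ of its points have $p_v<|A_v(y)|/M^{d+1}$. Summing over $y$ and $W$ again gives $O(N/D)$ pairs, which we discard. Every remaining route satisfies

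$$|A_k|\le M^{d+1}p_k\quad\text{for all }k.\tag{11}$$

**Step 3: an arbitrary stage.** Among the pairs routed through an arc $(u,v)$, those with $|A_v(y)|>D|A_u(y)|$ number at most $\sum_y|A_v(y)|/D\le2^dN/D$. The same bound holds for those with $|B_u(x)|>D|B_v(x)|$. Discard both kinds. With (11), every remaining route satisfies

$$\Phi_{k+1}/\Phi_k\le D^2M^{d+1}.\tag{12}$$

**Step 4: a run with constant subspace.** Fix $i<j$, nodes $u,v$ and $W\in\mathcal W$. Let $C$ be the set of pairs with $v_i=u$, $v_j=v$ and $W_i=W_j=W$. We claim that

$$\sum_{\omega\in C}\frac{\Phi_j}{\Phi_i}=\sum_{\omega\in C}\frac{p_jq_i}{p_iq_j}\le4^dN.\tag{13}$$

Consider all quadruples $(x,y,\bar x,\bar y)$ with

$$(x,y)\in C,\qquad \bar x\in A_v(y)\cap(x+W^\perp),\qquad \bar y\in B_u(x).$$

Give each the weight $1/(p_iq_j)$, evaluated at $(x,y)$. The total weight is the sum in (13). It suffices to show that the quadruples with any given value of $x+y+\bar x+\bar y\in[4n]^d$ have total weight at most 1.

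Take two such quadruples, and let $(X,Y,\bar X,\bar Y)$ be their difference. Then

$$-|X+\bar X|^2=\langle X+\bar X,\,Y+\bar Y\rangle=2\langle X,\bar Y\rangle+2\langle\bar X,Y\rangle+\langle\bar X-X,\,\bar Y-Y\rangle .$$

The first two terms on the right are nonnegative, by monotonicity at $u$ and at $v$. The third is zero, since $\bar X-X\in W^\perp$ and $\bar Y-Y\in W$. Hence $\bar X=-X$ and $\bar Y=-Y$. It follows that $X\in W^\perp$ and $Y\in W$, so $\langle X,Y\rangle=0$.

Let the two quadruples begin with $(x,y)$ and $(x',y')$. The equality case of Proposition 4, at $u$ and at $v$, gives

$$x'\in A_u(y)\cap(x+W^\perp),\qquad y'\in B_v(x).$$

Given the first quadruple, $(x',y')$ determines the second. So the class has at most $p_iq_j$ members, with this number evaluated at any one of them. Its total weight is therefore at most 1, which proves (13).

By (8), at most $N\Delta^{j-i}|\mathcal W|$ triples $(u,v,W)$ arise from $\Omega$. Sum (13) over these and apply Markov's inequality. After discarding $O(N^2/\Lambda)$ more pairs, every remaining pair of $\Omega$ satisfies

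$$\Phi_j/\Phi_i\le D^{j-i}|\mathcal W|\qquad\text{whenever }i<j\text{ and }W_i=W_j.\tag{14}$$

**Step 5: conclusion.** Choose $\Lambda=\Lambda(d,K)$ so large that some pair of $\Omega$ remains. Along its route, $W_k$ changes at most $d$ times. Apply (12) at these changes and (14) on the at most $d+1$ runs between them:

$$N^2=\frac{\Phi_K}{\Phi_1}\le D^{K}\,|\mathcal W|^{d+1}\big(D^2M^{d+1}\big)^d\le D^{K+c_d},$$

where $c_d$ depends only on $d$. Since $E\gtrsim ND$, we obtain $E\gtrsim N^{1+2/(K+c_d)}$. ∎
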